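\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\K}{\mathscr{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Xb}{\overline X}
\newcommand{\Yb}{\overline Y}
\newcommand{\Xh}{\widehat X}
\newcommand{\Yh}{\widehat Y}
\newcommand{\Kh}{\widehat K}
\newcommand{\Sh}{\widehat S}
\newcommand{\Dh}{\widehat D}

\title{A Short Convergence Proof for Skeletonized Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for integral equations depend on low-rank approximations of
smooth kernels. The Skeletonized Interpolation of Cambier and Darve builds one
from pivots selected in Chebyshev grids, and its convergence theorem bounds the
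uniform error by the selection tolerance times a polynomial in the grid size.
We derive this bound from three one-line identities, by viewing the
approximation as an interpolant in a single variable. The result is
unconditional when the rows are selected from the selected columns, as in the
matrix decomposition on which the original proof rests. When rows and columns
are selected independently, as in the printed algorithm, we show that the
statement is false in general. The same identities then prove it under the
bound on the pivot block that the original proof also uses.
\end{abstract}

\section{Introduction}

Let $\K$ be a smooth real function on $[-1,1]^d\times[-1,1]^d$, such as the
rescaled Coulomb interaction between two separated boxes. Matrices of values of
$\K$ occur as blocks of discretized integral equations. They can be factored
without being assembled if one knows small sets of pivots $\Xh,\Yh$ such that
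\begin{equation}\label{eq:cross}
  \K(x,y)\approx \K(x,\Yh)\,\K(\Xh,\Yh)^{-1}\K(\Xh,y).
\end{equation}
Cambier and Darve \cite{CD} extract the pivots from Chebyshev grids by strong
rank-revealing QR (RRQR) factorizations with tolerance $\epsilon$. Their main
theorem \cite[\S2.2.5]{CD} states that the error in \eqref{eq:cross}, at every
$x$ and $y$, is at most $\epsilon$ times a polynomial in the grid size and the
rank. Our purpose is to prove this more simply.

\subsection{Notation}

A function evaluated on finite sets of points stands for the vector or matrix
of its values, with $x$ indexing rows and $y$ indexing columns. We write
$\|\cdot\|$ for the $2$-norm, $\sigma_k$ for the $k$th singular value and $M^+$
for the pseudoinverse. Constants in $\OO(\cdot)$ depend only on $d$ and on the
RRQR parameter $f$ of section~\ref{sec:skel}. The other symbols are listed in
Table~\ref{tab:notation}.

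\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\Xb,\Yb$ & Tensor Chebyshev grids, with $m$ and $n$ points\\
$N$, $r_0$ & $N=\max(m,n)$ and $r_0=\min(m,n)$\\
$S(x),T(y)$ & Row vectors of the Lagrange polynomials of $\Xb$ and $\Yb$\\
$D_X,D_Y$ & Diagonal matrices of square roots of the integration weights\\
$\Xh,\Yh$ & The pivots, subsets of $\Xb$ and $\Yb$ of size $r_1$\\
$\Dh_X,\Dh_Y$ & Restrictions of $D_X$ and $D_Y$ to the pivots\\
$K_w$ & The weighted node matrix $D_X\K(\Xb,\Yb)D_Y$\\
$\Kh$, $\Kh_w$ & The pivot block $\K(\Xh,\Yh)$ and its weighted form $\Dh_X\Kh\Dh_Y$\\
$\kappa$ & $\kappa=\epsilon\|\Kh^{-1}\|$\\
\bottomrule
\end{tabular}
\caption{Symbols.}\label{tab:notation}
\end{table}

\subsection{Previous work}

Bebendorf \cite{Beb} studied approximations of the form \eqref{eq:cross}, and
B\"orm and Grasedyck \cite{BG} took the pivots from an interpolation grid. The
proof of Cambier and Darve \cite{CD}, which is the closest to ours, starts from
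the two-sided matrix decomposition of Cheng, Gimbutas, Martinsson and Rokhlin
\cite{CGMR}. A separate lemma then bounds the two interpolation operators
$\K(x,\Yh)\Kh^{-1}$ and $\Kh^{-1}\K(\Xh,y)$, and the error is finally expanded
into eight terms that are estimated in turn. Singh, Dutta and Ambikasaran
\cite{SDA} give an analogous theorem for perturbed Chebyshev nodes. Cai, Chow
and Xi \cite[Theorem~2.1]{CCX} have a short pointwise estimate for arbitrary
pivots, but it involves the variation of $\K$ between a point and a pivot rather
than the tolerance.

Our main tool is classical. It is Lebesgue's observation that the error of an
interpolation rule is unchanged when one subtracts a function that the rule
reproduces. It underlies the analysis of empirical interpolation \cite{BMNP},
whose relation to cross approximation is described in \cite{BMS}. For matrices it
is the oblique projector argument used by Sorensen and Embree \cite{SE} and by
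Park and Nakatsukasa \cite{PN}; Lemma~3.6 of \cite{PN} is also a matrix relative
of our identity \eqref{eq:id3}.

The order of the two selections is known to matter. In \cite{CGMR} the rows are
chosen from the columns already selected, and Xu et al.\ \cite[\S1.3]{Xu}
describe the same order when discussing the theory of Skeletonized
Interpolation. Park and Nakatsukasa \cite[\S3.1]{PN} show on a $2\times2$ matrix
that independent choices can fail. Our counterexamples to independent selection
are built from theirs.

\subsection{Contribution}

\subsubsection{Overview of the proof}

For fixed $y$, the right side of \eqref{eq:cross} interpolates $\K(\cdot,y)$ at
$\Xh$ by a combination of the functions $\K(\cdot,\Yh)$. So there is no need to
study its coefficients $\Kh^{-1}\K(\Xh,y)$. It suffices to exhibit \emph{some}
accurate combination, which the column RRQR supplies, and to bound the
interpolation rule in $x$. Each task takes one identity.

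\subsubsection{Distinguishing features}

The inverse $\Kh^{-1}$ is estimated in one term only, and no product of
perturbed factors is expanded. We need neither the theorem of \cite{CGMR}, nor
the interpolation operator in $y$, nor the logarithmic bound on Lebesgue
constants. The only result quoted in the proof is the specification of the RRQR
routine that the algorithm calls.

The statement in \cite{CD} needs two corrections. First, its proof uses a
polynomial bound on $\kappa$. This holds for the order of selection in
\cite{CGMR}, but for the independent selections in the printed algorithm both the
bound and the theorem can fail. We treat the two variants together. Second, the
polynomial is written there in terms of $r_0$ and $r_1$, and its proof counts both
grids as having size $r_0$. We state the bounds in terms of $N$, which gives that
form whenever $N$ is polynomially bounded in $r_0$.

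\subsubsection{Organization of the paper}

Section~\ref{sec:si} describes the algorithm and proves the theorem.
Section~\ref{sec:hyp}, on which the proof does not depend, shows that neither
correction can be avoided.

\section{Skeletonized Interpolation}\label{sec:si}

\subsection{The algorithm}\label{sec:algo}

In one dimension, the $m$ Chebyshev nodes and their weights are
\[
  \bar x_k=\cos\theta_k,\qquad w_k=\frac{\pi}{m}\sin\theta_k,\qquad
  \theta_k=\frac{(2k-1)\pi}{2m},\qquad 1\le k\le m .
\]
In $d$ dimensions one takes tensor products. Given $\epsilon>0$ and
$\delta\le\epsilon$, the algorithm proceeds as follows.
\begin{enumerate}
\item Choose grids $\Xb,\Yb$ such that, for all $x$ and $y$,
\begin{equation}\label{eq:int}
  \K(x,y)=S(x)\K(\Xb,\Yb)T(y)^\top+e(x,y),\qquad |e(x,y)|\le\delta .
\end{equation}
\item Select $\Yh$ by a strong RRQR of $K_w$ with tolerance $\epsilon$. Let
$C=D_X\K(\Xb,\Yh)\Dh_Y$ denote the columns of $K_w$ indexed by $\Yh$.
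\item Select $\Xh$ in one of two ways.
\begin{itemize}
\item \emph{Nested selection}: use a strong RRQR of $C^\top$ of rank $|\Yh|$.
\item \emph{Independent selection}: use a strong RRQR of $K_w^\top$ with
tolerance $\epsilon$, then add any grid points to the smaller of $\Xh,\Yh$ until
the sizes agree.
\end{itemize}
\item Return the approximation \eqref{eq:cross}.
\end{enumerate}

\subsection{Theoretical Convergence}

We record what the grids and the factorizations provide, and then prove the
theorem.

\subsubsection{Interpolation-related results}

\begin{lemma}[Chebyshev grids]\label{lem:cheb}
For all $x\in[-1,1]^d$,
\[
  \|S(x)\|\le 2^{d/2},\qquad \|D_X\|\le \pi^{d/2}/\sqrt m,\qquad
  \|D_X^{-1}\|\le m/\pi^{d/2}.
\]
The same bounds hold for $T(y)$ and $D_Y$, with $n$ in place of $m$.
\end{lemma}

The first bound goes back to Fej\'er \cite{Fej} and the others appear in
\cite{CD}. The appendix proves all three in a few lines.

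If $\|K_w\|\le\epsilon$, no pivot is selected, the approximation is zero, and
\eqref{eq:int} and Lemma~\ref{lem:cheb} bound the error by $\OO(N^2\epsilon)$.
From now on we assume $\|K_w\|>\epsilon$.

\subsubsection{Skeletonization results}\label{sec:skel}

Fix $f\ge1$, and let $M$ be a matrix with $\nu$ columns. A \emph{strong RRQR of
rank $k$} selects $k$ linearly independent columns $M_1$ such that no exchange of
one column multiplies the volume $\det(M_1^\top M_1)^{1/2}$ by more than $f$. Gu
and Eisenstat \cite[\S3]{GE} show that, for any $q\ge\sqrt{1+f^2k(\nu-k)}$,
\begin{equation}\label{eq:rrqr}
  \|M_1^+M\|\le q,\qquad \|M-M_1M_1^+M\|\le q\,\sigma_{k+1}(M),\qquad
  \sigma_k(M_1)\ge\sigma_k(M)/q .
\end{equation}
(The matrix $M_1^+M$ consists of an identity block and $k(\nu-k)$ entries bounded
by $f$. A wide $M$ may be padded with zero rows.) For every factorization in the
algorithm we can take $q=f\sqrt{mn}=\OO(N)$.

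\emph{With tolerance $\epsilon$} means that $k$ is increased until the residual
$\|M-M_1M_1^+M\|$ is at most $\epsilon$. Since rank $k-1$ was rejected,
$\epsilon\le q\sigma_k(M)$, and so
\begin{equation}\label{eq:stop}
  \sigma_k(M_1)\ge\epsilon/q^2 .
\end{equation}
In \cite{CD}, $\epsilon$ also denotes the residual actually attained. Then
$\epsilon\le q\sigma_{k+1}(M)\le q\sigma_k(M)$, so \eqref{eq:stop} holds with
that convention too.

\begin{lemma}[The factorizations without weights]\label{lem:skel}
With either selection,
\begin{equation}\label{eq:fact}
  \K(\Xb,\Yb)=\K(\Xb,\Yh)Z+E,\qquad \K(\Xb,\Yh)=U\Kh+F,
\end{equation}
where $\|Z\|,\|U\|=\OO(N^{3/2})$ and $\|E\|,\|F\|=\OO(N^2\epsilon)$. With nested
selection, $F=0$, $\Kh$ is invertible and $\kappa=\OO(N^2)$.
\end{lemma}

\begin{proof}
Steps 2 and 3 give $K_w=CZ_w+E_w$ and $C=U_w\Kh_w+F_w$, with
$\|Z_w\|,\|U_w\|\le q$ and $\|E_w\|,\|F_w\|\le\epsilon$. (For independent
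selection, restrict the row factorization of $K_w$ to the columns $\Yh$, and give
added pivots zero coefficients.) Set
\[
  Z=\Dh_YZ_wD_Y^{-1},\quad U=D_X^{-1}U_w\Dh_X,\quad
  E=D_X^{-1}E_wD_Y^{-1},\quad F=D_X^{-1}F_w\Dh_Y^{-1}
\]
and apply Lemma~\ref{lem:cheb}. For nested selection, $C$ has rank $r_1$, so
\eqref{eq:rrqr} and \eqref{eq:stop} give $F_w=0$ and
$\sigma_{r_1}(\Kh_w)\ge\sigma_{r_1}(C)/q\ge\epsilon/q^3$. Since
$\Kh^{-1}=\Dh_Y\Kh_w^{-1}\Dh_X$, we get $\kappa\le\pi^dq^3/\sqrt{mn}=\OO(N^2)$.
\end{proof}

\subsubsection{Convergence of Skeletonized Interpolation}

\begin{theorem}[Convergence]\label{thm:main}
Let $\Xh,\Yh$ be constructed as in section~\ref{sec:algo}, and let
\[
  \Delta=\sup_{x,y\in[-1,1]^d}
  \bigl|\K(x,y)-\K(x,\Yh)\,\Kh^{-1}\K(\Xh,y)\bigr| .
\]
\begin{enumerate}
\item[(a)] With nested selection, $\Delta=\OO(N^5\epsilon)$.
\item[(b)] With independent selection and $\Kh$ invertible,
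$\Delta=\OO\bigl(N^{9/2}(1+\kappa)\,\epsilon\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $y$ and put
\[
  \Sh(x)=\K(x,\Yh)\Kh^{-1},\qquad v=ZT(y)^\top,\qquad
  g(x)=\K(x,y)-\K(x,\Yh)v .
\]
Since $\Sh(x)\Kh v=\K(x,\Yh)v$, the error at $(x,y)$ is
\begin{equation}\label{eq:id1}
  \K(x,y)-\Sh(x)\K(\Xh,y)=g(x)-\Sh(x)g(\Xh).
\end{equation}
At the grid points $\Yh$, equation \eqref{eq:int} reads
$\K(x,\Yh)=S(x)\K(\Xb,\Yh)+e(x,\Yh)$. Together with \eqref{eq:int} and
\eqref{eq:fact}, this gives
\begin{align}
  g(x)&=S(x)\,E\,T(y)^\top+e(x,y)-e(x,\Yh)v,\label{eq:id2}\\
  \Sh(x)&=S(x)U+\bigl(S(x)F+e(x,\Yh)\bigr)\Kh^{-1}.\label{eq:id3}
\end{align}
Now use the two lemmas and $\|e(x,\Yh)\|\le\sqrt N\epsilon$. By \eqref{eq:id2},
$|g(x)|=\OO(N^2\epsilon)$ for every $x$, and hence
$\|g(\Xh)\|=\OO(N^{5/2}\epsilon)$. By \eqref{eq:id3}, $\|\Sh(x)\|$ is
$\OO(N^{3/2}+\sqrt N\kappa)=\OO(N^{5/2})$ in case (a), and $\OO(N^2(1+\kappa))$
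in case (b). Insert these bounds in \eqref{eq:id1}.
\end{proof}

If $\epsilon$ is the attained residual, then (a) and \eqref{eq:rrqr} give
$\Delta=\OO(N^6\sigma_{r_1+1}(K_w))$. Thus the approximation converges uniformly
whenever $\sigma_{r_1+1}(K_w)$ decays faster than $N^{-6}$.

\begin{remark}
The proof covers all pivots to which the argument of \cite{CD} applies. That
argument starts from $K_w=U_w\Kh_wZ_w+E_{\mathrm{QR}}$, with
$\|E_{\mathrm{QR}}\|=\epsilon$ and with $\|U_w\|$, $\|Z_w\|$ and
$\epsilon\|\Kh_w^{-1}\|$ polynomially bounded. Let $F_w$ be the columns $\Yh$ of
$E_{\mathrm{QR}}$, and let $E_w=E_{\mathrm{QR}}-F_wZ_w$. Removing the weights
gives \eqref{eq:fact} with other polynomials in the bounds, and
\eqref{eq:id1}--\eqref{eq:id3} apply unchanged.
\end{remark}

\section{The need for the hypotheses}\label{sec:hyp}

\subsection{The problem with independent selection}

Take $d=1$, $m=n=3$ and $0<\epsilon<1/2$. Let $\K$ be the polynomial of degree at
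most two in each variable for which
\[
  K_w=\begin{bmatrix}1&0&0\\0&\epsilon^3&\epsilon\\0&\epsilon&0\end{bmatrix}.
\]
Then $e=0$, and $\K$ and its derivatives are bounded independently of $\epsilon$.
The first column is the longest, and leaves a residual of at least
$\epsilon\sqrt{1+\epsilon^4}>\epsilon$. The first two columns have maximal volume
among pairs, and leave the residual $\epsilon/\sqrt{1+\epsilon^4}<\epsilon$. They
are therefore a valid output of the strong RRQR for every $f$, and by symmetry so
are the first two rows. With these pivots the zero in position $(3,3)$ is
approximated by $\epsilon^2/\epsilon^3$. The third weight is $\pi/6$, so
\[
  \Delta\ge\frac{6}{\pi\epsilon},\qquad\text{although } r_0=3\text{ and }r_1=2 .
\]
Letting the polynomial depend on the kernel does not help, as the next result
shows. Its proof is in the appendix.

\begin{proposition}\label{prop:fixed}
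Let $d=1$ and $f\ge2$. There are a single $C^\infty$ kernel and a sequence of valid
runs with independent selection such that $m=n\to\infty$, $\epsilon\to0$ and
$\Delta>2^m\epsilon$.
\end{proposition}

\subsection{Error analysis}

The quantity $\kappa$ accounts for these failures.

\begin{proposition}\label{prop:conv}
With independent selection, suppose that both factorizations stop at the same
rank and that $\Kh$ is invertible. Then $\kappa=\OO(N^3(1+\Delta/\epsilon))$.
\end{proposition}

\begin{proof}
Let $R$ be the selected rows of $K_w$. The matrix $G=K_w-C\Kh_w^{-1}R$ is the
weighted error on the grid, so $\|G\|\le\pi^d\Delta$ by Lemma~\ref{lem:cheb}. By
\eqref{eq:stop}, $\|C^+\|,\|R^+\|\le q^2/\epsilon$. Hence
\[
  \|\Kh_w^{-1}\|=\|(C^+K_w)R^+-C^+GR^+\|
  \le q^3/\epsilon+\pi^dq^4\Delta/\epsilon^2 .
\]
It remains to use $\kappa\le\pi^d\epsilon\|\Kh_w^{-1}\|/\sqrt{mn}$.
\end{proof}

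For such runs, $\Delta/\epsilon$ is polynomially bounded if and only if $\kappa$
is. So Theorem~\ref{thm:main}(b) yields the conclusion of \cite{CD} for them
whenever that conclusion is true.

\subsection{Grids of unequal size}

With either selection, $N$ cannot be replaced by $r_0$ for arbitrary grids. Take
$d=1$, $m=2$ and $\K(x,y)=1+x\ell(y)$, where $\ell$ is the Lagrange polynomial of
the first node $\bar y_1$ of $\Yb$. Then $e=0$. This node has weight
$\OO(n^{-2})$, so $\sigma_2(K_w)=\OO(n^{-1})$. The tolerance
$\epsilon=q\sigma_2(K_w)=\OO(n^{-1/2})$ thus gives $r_1\le1$, while $r_0=2$. But on
$\{1,-1\}\times\{\bar y_1,\bar y_2\}$ the kernel equals the fixed invertible matrix
$\bigl[\begin{smallmatrix}2&1\\0&1\end{smallmatrix}\bigr]$, so $\Delta$ stays
bounded away from zero as $n\to\infty$.

\section{Conclusion}

Skeletonized Interpolation is an interpolation rule in one variable, and its error
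bound follows from Lebesgue's argument. The column selection provides an accurate
approximation space, and the row selection has only to make interpolation in that
space stable. Nested selection always does so. Independent selection does so
provided that $\epsilon\|\Kh^{-1}\|$ is polynomially bounded, which can be checked
from the pivot block alone.

\appendix
\section{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
All quantities are multiplicative under tensor products, so let $d=1$. For
$x=\cos\theta$, the entries of the row vector
\[
  \phi(x)=m^{-1/2}\bigl(1,\sqrt2\cos\theta,\dots,\sqrt2\cos(m-1)\theta\bigr)
\]
are polynomials in $x$ of degree less than $m$. Hence $\phi(x)=S(x)\phi(\Xb)$. The
cosine transform matrix $\phi(\Xb)$ is orthogonal, because
$\sum_k\cos j\theta_k=0$ for $0<j<2m$. Thus $\|S(x)\|=\|\phi(x)\|\le\sqrt2$.
Finally, $1\ge\sin\theta_k\ge\sin\frac{\pi}{2m}\ge\frac1m$ gives
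$\pi/m^2\le w_k\le\pi/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We first show that every nonzero symmetric polynomial kernel has arbitrarily small
perturbations with a bad run. Take any $m=n\ge4$ that exceeds its degree by at least
three. Its weighted node matrix $A$ is symmetric, of rank $k$ with $1\le k\le m-2$.
Let $J$ index $k$ columns $C$ of maximal volume, and write $A=C(z_{ij})$, so that
$|z_{ij}|\le1$. The block $A_{JJ}$ is invertible, since $C^\top=A_{JJ}(z_{ij})$ has
rank $k$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range
of $C$, and let $u_j$ be the coordinate vectors. As $A_{JJ}$ is invertible,
$\Pi u_j\ne0$ for $j\notin J$. Choose distinct $a,b\notin J$ with
$\|\Pi u_b\|\ge\|\Pi u_a\|$, and choose $\eta=\pm2^{-m-1}$ with
$\eta\,u_a^\top\Pi u_b\ge0$. Put
\[
  B=\eta\,u_au_a^\top+u_au_b^\top+u_bu_a^\top,\qquad \rho_j=\Pi Bu_j .
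\]
Then $\rho_a=\Pi(u_b+\eta u_a)$ and $\rho_b=\Pi u_a$ satisfy
$0<\|\rho_b\|<\|\rho_a\|<2$, and all other $\rho_j$ vanish. For $\gamma>0$, consider
the polynomial kernel of degree less than $m$ in each variable with
$K_w=A+\gamma B$. Its interpolation error is zero. Set
$\epsilon=\gamma(\|\rho_a\|+\|\rho_b\|)/2$ and $\delta=\epsilon/2$. For small
$\gamma$ the following hold.
\begin{itemize}
\item Ranks below $k$ are rejected, because $\sigma_k(K_w)>\epsilon$.
\item The set $J$ passes the volume test, since its exchange ratios tend to
$|z_{ij}|\le1$ as $\gamma\to0$. Its residual is at least
$\gamma\|\rho_a\|>\epsilon$.
\item The set $J\cup\{a\}$ passes the test too. Indeed, column $j$ of $K_w$ is the
orthogonal sum of $\gamma\rho_j$ and a combination of the columns of $C$ whose
coefficients tend to $z_{ij}$. Exchanging $a$ for $j$ therefore multiplies the
volume by $\|\rho_j\|/\|\rho_a\|<1$. Exchanging $i\in J$ for $j$ multiplies it by
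a factor tending to $\|z_{ia}\rho_j-z_{ij}\rho_a\|/\|\rho_a\|<2$. The residual is
at most $\gamma\|\rho_b\|<\epsilon$.
\end{itemize}
By symmetry, a valid run selects $J\cup\{a\}$ for both rows and columns.
Eliminating the pivots $J$ from $K_w$ leaves $\gamma B$. Eliminating the nonzero
pivot $\gamma\eta$ then leaves $-\gamma/\eta$ in position $(b,b)$. The weights are
less than $1$, so $\Delta\ge2^{m+1}\gamma>2^m\epsilon$.

For fixed $m$, $\epsilon$, $\delta$ and pivots, all the conditions on this run hold
with strict inequality, so they persist under small symmetric perturbations of the
kernel. Symmetric polynomials are dense in the Fr\'echet space of symmetric
$C^\infty$ functions on $[-1,1]^2$. Hence, for each positive integer $L$, the kernels
that admit a run with $m\ge L$, $\epsilon<1/L$ and $\Delta>2^m\epsilon$ contain a
dense open subset of that space. By Baire's theorem, some kernel lies in all of
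these sets.
\end{proof}

\end{document}
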